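# Distance Metric Learning in Polylogarithmically Many Updates by Adaptive Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

In distance metric learning (DML) from triplets, the expensive step is the update of a positive semi-definite (PSD) matrix. Mini-batch and adaptive sampling make this step less frequent, but their update counts remain polynomial in the ratio between the size of the target metric and the margin. We make this dependence logarithmic without paying a polynomial in the dimension.

For any triplets in $\mathbb R^d$, we show that $\tilde O(1/(\gamma^2\epsilon))$ updates produce a metric whose fraction of violated triplets exceeds by at most $\epsilon$ the hinge loss of the best metric of trace at most $W$. In this hinge loss, squared distances to near points are inflated by $1+\gamma$. The count is independent of the number of triplets and polylogarithmic in $d$ and $W$. For the geometric mean of the iterates, it is also polylogarithmic in $1/\epsilon$. No deterministic parallel algorithm achieves the latter with a single metric unless PSPACE = EXP. Each update reduces to weighted least squares and needs neither a projection nor an eigen-decomposition.

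## 1 Introduction

A triplet $(\mathbf x_i,\mathbf x_j,\mathbf x_k)$ states that $\mathbf x_i$ should be closer to $\mathbf x_j$ than to $\mathbf x_k$. DML looks for a PSD matrix whose Mahalanobis distance respects as many such statements as possible [23]. Keeping the matrix PSD usually costs one eigen-decomposition per update. Qian, Jin, Yi, Zhang and Zhu [17] therefore asked how far the number of updates can be reduced without harming prediction.

They gave two answers within stochastic gradient descent (SGD): group triplets into mini-batches, and update mainly on difficult triplets. Suppose the metric has norm at most $R$, each triplet matrix has norm at most $A$, and the loss has smoothness parameter $L$. Their mini-batch bound then calls for order $L(AR)^2/\epsilon$ updates. Acceleration lowers this to order $AR\sqrt{L/\epsilon}$ [6].

The factor $AR$ is large whenever the triplets live at different scales, for example when some compare close neighbors and others compare distant clusters. The margin is then set by the smallest scale, and the norm by the largest. A change of coordinates does not help, because it leaves the distances under the target metric unchanged. Yet each triplet may be easy at its own scale, with the far point farther than the near point by a constant factor.

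We show that this relative gap governs the number of updates, and that the range of scales enters only through its logarithm. Our method, **adaptive reweighting (AR-DML)**, keeps one weight per triplet. It computes a metric from the weighted triplets and increases the weights of the violated ones. The main theorem says that, outside an exceptional set whose size is controlled by the optimal hinge loss, *each individual triplet is violated only polylogarithmically many times, however long the algorithm runs*. To our knowledge, this gives the first bound on the number of updates for triplet DML that is polylogarithmic in both the dimension and the norm of the target.

Section 2 discusses earlier work. Section 3 gives the algorithm, its guarantees and a hardness result. Section 4 treats running time and generalization, and Section 5 concludes. The proofs of the theorems are in the appendix.

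## 2 Related Work

Several methods reduce the number of projections in stochastic optimization [6, 20, 25]. Others avoid projections through matrix multiplicative weights [3, 4, 21], LogDet updates [7], or boosting with one eigenvector per round [18]. The available bounds are polynomial in a norm, a condition number or the dimension. Interior-point methods [13, 26] depend only logarithmically on the norm, but their iteration bounds are polynomial in the size of the problem.

The closest techniques are width-independent algorithms for packing and covering programs [1, 15, 24]. From Young [24] we take the rule of multiplying every weight whose ratio test succeeds, and the observation that a bounded weight can be multiplied only a few times. Jambulapati et al. [12] extend the corresponding potential analysis to mixed semidefinite programs. They have retracted their polylogarithmic iteration bound, and we use none of their results.

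In all these programs, a given right-hand side fixes the scale of each constraint. The same is true of minimum-distortion embedding, for which Ovsiankin [16] obtains time $\tilde O(n^3)$ at fixed accuracy without a condition number. A triplet has the unknown metric on both sides, so its scale must be learned. Our new ingredient is a potential function whose normalization moves with the weights.

Repeated changes of coordinates also drive rescaled perceptron algorithms [8, 10]. Those algorithms measure progress by volume, so their bounds on the number of phases are polynomial in the dimension. Ihara et al. [11] minimize the number of violated pairwise constraints in time exponential in the dimension. Alon et al. [2] study the sample complexity of triplets with a multiplicative gap, and we use their counting argument in Section 4.2.

## 3 Improved DML by Adaptive Reweighting

We first fix the benchmark and present the algorithm. We then combine its iterates, and finally show why a single metric cannot match the combination.

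### 3.1 DML with Triplets at Many Scales

For $t=1,\dots,N$, write $a_t=\mathbf x_i^t-\mathbf x_k^t$ for the far difference and $b_t=\mathbf x_i^t-\mathbf x_j^t$ for the near difference. Rescale the data so that $|a_t|_2,|b_t|_2\le1$, and let $|v|_M^2=v^\top Mv$. The error of a metric is
$$
\mathrm{err}(M)=\frac1N\,\#\{t:\ |a_t|_M^2\le |b_t|_M^2\}.
$$
Fix $\gamma,\epsilon\in(0,1]$ and $W\ge1$. Our benchmark is
$$
\mathcal H_*=\min_{M\succeq0,\ \operatorname{tr}M\le W}\mathcal H_\gamma(M),\qquad
\mathcal H_\gamma(M)=\frac1N\sum_{t=1}^N\Big(1+(1+\gamma)|b_t|_M^2-|a_t|_M^2\Big)_+ .
$$
The notation $\tilde O$ hides factors polylogarithmic in $N,d,W,1/\gamma,1/\epsilon$ and the inverse failure probability.

The objective of [17] is $\mathcal L(M)=\frac1N\sum_t\ell(|a_t|_M^2-|b_t|_M^2)$, where $\ell(z)=\frac1L\log(1+e^{-L(z-1)})$. The two benchmarks are related as follows.

**Proposition 1.** *Let $M\succeq0$ satisfy $\operatorname{tr}M\le W/2$ and $|b_t|_M^2\le\rho$ for all $t$. If $\gamma\rho\le1/2$, then $\mathcal H_*\le(1+2\gamma\rho)\mathcal L(M)$.*

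Indeed, for $M'=M/(1-\gamma\rho)$, each term of $\mathcal H_\gamma(M')$ is at most $(1+|b_t|_M^2-|a_t|_M^2)_+/(1-\gamma\rho)$, and $(1-z)_+\le\ell(z)$. For inputs of norm at most $r$, the domain $\|M\|_F\le R$ of [17] is covered by $W=\max\{1,8r^2R\sqrt d\}$.

Often $\gamma$ can be far larger than $1/\rho$. Take $a_t=e_{t+1}/2$ and $b_t=e_t$ for $t=1,\dots,m$. Every metric with zero hinge loss has $|e_{m+1}|_M^2\ge4^m$, and this remains true after any change of coordinates. But $M=\mathrm{diag}(8^t)$ shows that $\mathcal H_*=0$ with $\gamma=1/2$ and $\log W=O(m)$.

### 3.2 Adaptive Reweighting for DML (AR-DML)

Set
$$
\theta=\frac\gamma{20},\qquad c=1+10\theta,\qquad \lambda=\frac\epsilon W,\qquad \Lambda=\log\frac{4dW}{\gamma\epsilon},
$$
$$
q=\frac{\log(4d\Lambda)}{\theta},\qquad \eta=\frac\theta q,\qquad J=\left\lceil\frac{\log(q/\lambda)}{\log(1+\eta)}\right\rceil=O\!\left(\frac{\Lambda\log(4d\Lambda)}{\gamma^2}\right).
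$$
Given weights $y\in(0,1]^N$, define a total scatter matrix and a signed scatter matrix:
$$
H=\lambda I+\frac1N\sum_ty_t\,(a_ta_t^\top+c\,b_tb_t^\top),\qquad
D=\frac1N\sum_ty_t\,(a_ta_t^\top-c\,b_tb_t^\top).
$$
The associated metric is
$$
M=H^{-1/2}\exp(qK)\,H^{-1/2},\qquad K=H^{-1/2}DH^{-1/2}. \tag{1}
$$
This is a softened form of Fisher's discriminant analysis on the weighted triplets. It is positive definite by construction.

> **Algorithm 1: AR-DML**
>
> 1. Initialize $y_t=(1+\eta)^{-J}$ for all $t$.
> 2. **For** $s=1,2,\dots$ **do**
> 3. &emsp; Let $M$ be given by (1) for the current weights.
> 4. &emsp; Choose any $M_s\succeq0$ such that, for all $v\in\{a_t,b_t\}_{t\le N}$,
> $$(1-\theta)|v|_M^2\le|v|_{M_s}^2\le(1+\theta)|v|_M^2.\tag{2}$$
> 5. &emsp; Form the batch $V_s=\{t:\ y_t<1\text{ and }|a_t|_{M_s}^2\le(1+\gamma/5)|b_t|_{M_s}^2\}$.
> 6. &emsp; Replace $y_t$ by $(1+\eta)y_t$ for all $t\in V_s$.

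Each iteration is one update of the metric. Step 4 allows $M_s=M$, and Section 4 gives a cheaper choice. A triplet whose weight has reached $1$ is called *saturated*, and it never enters a batch again.

**Theorem 1.** *Run Algorithm 1 on arbitrary triplets.*

*(a) For any number $S$ of updates, there is a set $E$ of at most $(\mathcal H_*+\epsilon/19)N$ triplets such that every $t\notin E$ satisfies*
$$|a_t|_{M_s}^2>(1+\gamma/5)\,|b_t|_{M_s}^2$$
*for all but at most $J$ values of $s\le S$.*

*(b) The first $s$ with $|V_s|\le\epsilon N/2$ satisfies*
$$
s\le\left\lceil\frac{2J}\epsilon\right\rceil=O\!\left(\frac{\Lambda\log(4d\Lambda)}{\gamma^2\epsilon}\right)
\qquad\text{and}\qquad \mathrm{err}(M_s)\le\mathcal H_*+\epsilon .
$$

**Remark 1.** The count does not involve $N$. The data need not be separable, and the comparator may be singular. No smoothing of the hinge loss is needed. The proof also applies unchanged when $a_ta_t^\top$ and $b_tb_t^\top$ are replaced by arbitrary PSD matrices of operator norm at most one.

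**Remark 2.** The gain has a price. We bound the error of the output, not its surrogate loss, and we do not restrict its norm. The comparator pays the factor $1+\gamma$, and each update reads all the triplets. The bounds of [17] control the surrogate loss itself, and they remain preferable when $AR$ is small. Whitening once and running matrix multiplicative weights also controls the surrogate, in $O(\bar\rho^2\log d/\epsilon^2)$ updates, where $\bar\rho$ is the average squared distance under the target. In the example of Section 3.1, $\bar\rho$ is exponentially larger than $\log W$.

### 3.3 A Hybrid of the Iterates

Theorem 1(a) shows that a majority vote of $2J+1$ iterates is correct on every triplet outside $E$. A nearest-neighbor classifier, however, needs a single dissimilarity by which to rank points. An arithmetic mean of the iterates can be dominated by the few that misjudge the scale of a triplet. We therefore use the geometric mean
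$$
f(v)=\Big(\prod_{s=1}^S|v|_{M_s}\Big)^{1/S}.
$$

**Theorem 2.** *For an explicit $S=O(\gamma^{-4}\Lambda^2\log(4d\Lambda))$, the inequality $f(a_t)>f(b_t)$ holds for all but $(\mathcal H_*+\epsilon/19)N$ triplets. In particular, if $\mathcal H_*=0$ and $\epsilon=1/N$, then $\tilde O(\gamma^{-4})$ updates suffice to satisfy every triplet.*

**Remark 3.** The number of updates is now polylogarithmic in each of $d$, $W$ and $1/\epsilon$. The dissimilarity $f(\mathbf x-\mathbf x')$ is symmetric and homogeneous, but it need not obey the triangle inequality.

### 3.4 The Limit of a Single Metric

The gap between Theorems 1 and 2 cannot be closed by a better deterministic parallel algorithm.

**Theorem 3.** *Consider inputs consisting of $\gamma$, $W$ and triplets with rational coordinates of $O(\log W)$ bits. Suppose a deterministic algorithm with work space $\mathrm{poly}(1/\gamma,\log(NdW))$ distinguishes the case $\mathcal H_*=0$ from the case in which every PSD matrix violates some triplet. Then* PSPACE = EXP.

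**Remark 4.** Uniform circuits of polylogarithmic depth can be evaluated in polylogarithmic space, and a candidate metric can be checked in such space. Consider any deterministic method whose updates have polylogarithmic depth, as matrix products and inversions do. Taking $\epsilon<1/N$ shows that it cannot replace the factor $1/\epsilon$ in Theorem 1(b) by $\mathrm{polylog}(1/\epsilon)$, unless PSPACE = EXP.

## 4 Efficiency and Generalization

### 4.1 Running Time

A small number of updates is useful only if each one is cheap. Following the sketching idea of [3], we take $M_s$ to be the empirical covariance of a few Gaussian vectors with covariance $M$. Let $z$ be $N+d$ plus the number of nonzero entries of all the $a_t$ and $b_t$. Let $\omega$ be the exponent of matrix multiplication. Time is measured in arithmetic operations.

**Theorem 4.** *With probability at least $1-\delta$, step 4 can be carried out in each of $S$ updates with a matrix of rank at most $k=O(\gamma^{-2}\log(2NS/\delta))$, given in factored form. Each update uses $\tilde O(\gamma^{-3})$ approximate solutions of linear systems in $H$, and takes time $\tilde O(\gamma^{-4}(z+d^\omega))$. If the data points are the standard basis vectors of $\mathbb R^n$, the expected time per update is $\tilde O(\gamma^{-4}(N+n))$.*

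For fixed $\gamma$ and $\epsilon$, the whole of Theorem 1(b) therefore costs $\tilde O(z+d^\omega)$, the standard cost of one least-squares problem. For Theorem 2, this holds even with $\epsilon=1/N$.

The last case of Theorem 4 is ordinal embedding, in which $n$ objects have no features and the comparator is any Euclidean configuration whose Gram matrix has trace at most $W$. There we find an embedding into $\mathbb R^k$ with error at most $\mathcal H_*+\epsilon$ in time $\tilde O((N+n)/(\gamma^6\epsilon))$.

### 4.2 Generalization

**Corollary 1.** *Let the triplets be i.i.d., and let $h_*$ be the least population value of $\mathcal H_\gamma$ over PSD matrices of trace at most $W$. The output of Theorem 1(b), implemented as in Theorem 4, has expected population error at most*
$$h_*+\epsilon+\delta+O\big(\sqrt{kd/N}\big).$$

Thus $\tilde O(d/(\gamma^2\epsilon^2))$ triplets suffice for population error $h_*+O(\epsilon)$, although the comparator may have full rank.

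## 5 Conclusion

For triplets with a relative gap, polylogarithmically many updates suffice to learn a metric to any fixed error, whatever the dimension and the range of scales. The method emphasizes difficult triplets, as adaptive sampling does, and uses their accumulated weights to choose the coordinates of the next update. Two theoretical questions remain: the best dependence on $1/\epsilon$ for a single metric, and the best dependence on $1/\gamma$. Our constants are not optimized, and we have not evaluated the algorithm experimentally.

## Appendix

### A. Proof of Theorem 1

For $0\le\theta\le1/20$,
$$
\frac{(1+4\theta)(1+\theta)^2}{(1-\theta)^2}\le 1+10\theta=c,\qquad
\frac{c\,(1+\theta)}{1-\theta}\le1+20\theta=1+\gamma. \tag{3}
$$
Both left sides are convex in $\theta$, so it suffices to check the endpoints. At $\theta=1/20$, the inequalities read $1.465\ldots\le1.5$ and $1.657\ldots\le2$.

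Throughout the run, $0<y_t\le1$. Hence
$$
-H\preceq D\preceq H,\qquad \lambda I\preceq H\preceq(\lambda+5/2)I. \tag{4}
$$
Define $\Phi(H,D)=\operatorname{tr}\exp(qH^{-1}D)=\operatorname{tr}e^{qK}$.

**Lemma 1.** *No update increases $\Phi(H,D)-\frac1e\log\det H$.*

*Proof.* An update with batch $V$ adds $F$ to $H$ and $G$ to $D$, where
$$
F=\frac\eta N\sum_{t\in V}y_t(a_ta_t^\top+c\,b_tb_t^\top),\qquad
G=\frac\eta N\sum_{t\in V}y_t(a_ta_t^\top-c\,b_tb_t^\top).
$$
We make the two changes one after the other.

*Changing $D$.* Put $\tilde F=H^{-1/2}FH^{-1/2}$ and $\tilde G=H^{-1/2}GH^{-1/2}$. Then $-\tilde F\preceq\tilde G\preceq\tilde F\preceq\eta I$. So $\tilde G=\tilde F^{1/2}U\tilde F^{1/2}$ for a symmetric $U$ with $\|U\|\le1$, and
$$
\tilde G^2=\tilde F^{1/2}U\tilde FU\tilde F^{1/2}\preceq\eta\,\tilde F^{1/2}U^2\tilde F^{1/2}\preceq\eta\tilde F .
$$
Since $\|q\tilde G\|\le q\eta=\theta\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$, we get
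$$e^{q\tilde G}\preceq I+q(\tilde G+\theta\tilde F).$$
As in the standard analysis of matrix multiplicative weights [21], we apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It gives
$$
\Phi(H,D+G)-\Phi(H,D)\le q\langle M,G+\theta F\rangle
=\frac{q\eta}N\sum_{t\in V}y_t\Big[(1+\theta)|a_t|_M^2-c(1-\theta)|b_t|_M^2\Big].
$$
For $t\in V$, step 5 and (2) give $(1-\theta)|a_t|_M^2\le(1+4\theta)(1+\theta)|b_t|_M^2$. By the first inequality of (3), every bracket is nonpositive. Hence $\Phi(H,D+G)\le\Phi(H,D)$.

*Changing $H$.* Let $D'=D+G$. For $u\in[0,1]$, let $H_u=H+uF$ and $K_u=H_u^{-1/2}D'H_u^{-1/2}$. Differentiating and using cyclicity of the trace,
$$
\frac{d}{du}\Phi(H_u,D')=-q\operatorname{tr}\!\big(e^{qH_u^{-1}D'}H_u^{-1}FH_u^{-1}D'\big)
=\operatorname{tr}\!\big(-qK_ue^{qK_u}\cdot H_u^{-1/2}FH_u^{-1/2}\big).
$$
Every real $x$ satisfies $-xe^x\le1/e$, so $-qK_ue^{qK_u}\preceq I/e$. Since $F\succeq0$,
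$$
\frac{d}{du}\Phi(H_u,D')\le\frac1e\operatorname{tr}(H_u^{-1}F)=\frac1e\,\frac d{du}\log\det H_u .
$$
Integrating over $[0,1]$ completes the proof. ∎

**Lemma 2.** *At all times, $\frac1N\sum_ty_t\le\mathcal H_*+\epsilon/19$.*

*Proof.* Initially $y_t\le\lambda/q$, so $D\preceq(\lambda/q)I\preceq H/q$ and $\Phi\le ed$. By (4), $\log\det H$ grows by at most $d\log(1+5/(2\lambda))\le d\Lambda$ over the entire run. Lemma 1 and $\Lambda\ge1$ give
$$\Phi\le ed+d\Lambda/e\le4d\Lambda=e^{q\theta}.$$
Thus $\lambda_{\max}(K)\le\theta$, that is, $D\preceq\theta H$.

Let $M_*$ attain $\mathcal H_*$, and put $\alpha_t=|a_t|_{M_*}^2$ and $\beta_t=|b_t|_{M_*}^2$. Taking the inner product of $D\preceq\theta H$ with $M_*$ gives
$$
\frac1N\sum_ty_t\big[(1-\theta)\alpha_t-c(1+\theta)\beta_t\big]\le\theta\lambda\operatorname{tr}M_*\le\theta\epsilon .
$$
Divide by $1-\theta$ and use the second inequality of (3):
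$$
\frac1N\sum_ty_t\big[\alpha_t-(1+\gamma)\beta_t\big]\le\frac{\theta\epsilon}{1-\theta}\le\frac\epsilon{19}.
$$
Finally,
$$1\le\big(1+(1+\gamma)\beta_t-\alpha_t\big)_++\big[\alpha_t-(1+\gamma)\beta_t\big].$$
Multiply this by $y_t\le1$ and average over $t$ to obtain the claim. ∎

For part (a), let $E$ be the set of triplets saturated after $S$ updates. Lemma 2 bounds its size. A triplet outside $E$ enters $V_s$ whenever it fails the stated inequality. It enters fewer than $J$ batches, since otherwise it would be saturated.

For part (b), each triplet enters at most $J$ batches, so $\sum_s|V_s|\le NJ$. Hence some $s\le\lceil2J/\epsilon\rceil$ has $|V_s|\le\epsilon N/2$. A triplet violated by $M_s$ is either saturated or in $V_s$. Therefore $\mathrm{err}(M_s)\le\mathcal H_*+\epsilon/19+\epsilon/2$. ∎

### B. Proof of Theorem 2

By (1), (2), (4) and $\lambda\le1$, every $v\in\{a_t,b_t\}_{t\le N}$ satisfies
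$$
\tfrac27(1-\theta)e^{-q}|v|_2^2\le|v|_{M_s}^2\le(1+\theta)e^q\lambda^{-1}|v|_2^2\qquad\text{for all }s. \tag{5}
$$
The ratio of the two constants is at most $\kappa=4e^{2q}/\lambda$. Take
$$
S=\left\lceil 2J\Big(1+\frac{\log\kappa}{\log(1+\gamma/5)}\Big)\right\rceil .
$$
Since $\log\kappa=O(\Lambda/\gamma)$, this has the claimed order.

Fix $t\notin E$. At least one iterate satisfies this triplet strictly, so $a_t\ne0$. If $b_t=0$, then $f(a_t)>0=f(b_t)$.

Otherwise, that iterate and (5) give $|a_t|_2^2/|b_t|_2^2\ge1/\kappa$. Applying (5) again, $|a_t|_{M_s}^2/|b_t|_{M_s}^2\ge\kappa^{-2}$ for every $s$. By Theorem 1(a),
$$
2S\log\frac{f(a_t)}{f(b_t)}\ge(S-J)\log(1+\gamma/5)-2J\log\kappa>0 .\qquad∎
$$

### C. Proof of Theorem 3

Feige and Kilian [9] show that every language in EXP has a refereed game of the following kind. A polynomial-time referee with private coins exchanges private messages with two players who have perfect recall. Under optimal play, player 1 wins with probability at least $0.9$ on yes-instances and at most $0.1$ on no-instances.

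Give each player an initial move with a single option. Pay player 1 two units for a win and one for a loss, so that the value is at least $1.9$ or at most $1.1$. Let $p$, polynomial in the input length, bound the numbers of coins, message bits and moves. Put $\gamma=1/(Cp^2)$ for a large constant $C$.

**A linear system.** We use the sequence form [14]. There is a variable $x_\sigma$ for each sequence $\sigma$ of player 1, and a variable $v_Q$ for each information set $Q$ of player 2. The first information set of player 2 is $Q_0$. Write $\sigma(\cdot)$ for the sequence of a player's own moves leading to an information set. Let $U(\sigma,\tau)$ be the total payoff, weighted by the referee's coins, of the leaves with sequences $\sigma$ and $\tau$.

For every information set $I$ of player 1, and every $Q$ and move $\mu$ of player 2, impose
$$
x_{\sigma(I)}\ge\sum_\mu x_{I\mu},\qquad
\sum_\sigma U(\sigma,Q\mu)x_\sigma+\sum_{Q':\,\sigma(Q')=Q\mu}v_{Q'}\ge v_Q,\qquad
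v_{Q_0}\ge\tfrac32x_\emptyset .
$$
Say that a nonnegative assignment has *ratio* $\phi$ if each left side is at least $\phi$ times its right side.

For a realization plan $\bar x$, define $\bar v_Q$ recursively as the minimum over $\mu$ of the left side of the second inequality. Then $\bar v_{Q_0}$ is the payoff of $\bar x$ against a best response.

*On a yes-instance,* mix an optimal plan, with weight $0.99$, with the plan that moves uniformly at random. The resulting $\bar x$ and $\bar v$ have all entries in $[2^{-O(p)},2]$, and $\bar v_{Q_0}\ge1.89$. With $\phi=1+4\gamma$, set
$$x_\sigma=\phi^{-|\sigma|}\bar x_\sigma,\qquad v_Q=\phi^{-(2p+1-|\sigma(Q)|)}\bar v_Q.$$
This assignment has ratio $\phi$, because $\phi^{2p+2}\le1.26$.

*On a no-instance,* suppose an assignment with $x_\emptyset>0$ has ratio $\phi\le1$. Normalize so that $x_\emptyset=1$. The vector $(\phi^{|\sigma|}x_\sigma)_\sigma$ satisfies the first family of inequalities, so it is dominated by a realization plan $\bar x$. Backward induction gives $v_Q\le\phi^{-(2p-|\sigma(Q)|)}\bar v_Q$. Thus $\frac32\phi\le1.1\,\phi^{-2p}$, which forces
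$$\phi^{2p+1}<0.74. \tag{6}$$

**Conversion to triplets.** Use one coordinate per variable. Represent a side $\sum_jc_jw_j$, with all $c_j>0$, by the vector $\sum_j\tau_je_j$, where $\tau_j$ is rational and $c_j\le\tau_j^2\le(1+\gamma)c_j$. Each inequality gives a pair $(a,b)$ consisting of its left and right vectors. Any such pair arises from the triplet $(0,-b,-a)$.

For each side, arrange its terms in a binary tree of depth $O(p)$. At a node whose children have partial sums $u$ and $u'$, add the pairs
$$
\big((1+\gamma)(u+u'),\ u-u'\big)\qquad\text{and}\qquad\big((1+\gamma)(u-u'),\ u+u'\big).
$$
If $M$ satisfies both, the parallelogram law shows that $|u+u'|_M^2$ is within a factor $(1+\gamma)^2$ of $|u|_M^2+|u'|_M^2$.

Suppose $M\succeq0$ satisfies all the triplets. By induction on the trees, its diagonal is an assignment of ratio $(1+\gamma)^{-O(p)}$. The triplet for player 1's initial move gives $x_\emptyset>0$. For large $C$ this contradicts (6), so no such $M$ exists on a no-instance.

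On a yes-instance, place the assignment constructed above on the diagonal of $M$. Every pair then has $|a|_M^2\ge(1+2\gamma)|b|_M^2$ and $|b|_M^2\ge2^{-O(p)}$. Scale all vectors into the unit ball by a common factor, and multiply $M$ by $2^{O(p)}$ so that $\gamma|b|_M^2\ge1$ for every pair. This gives $\mathcal H_*=0$ with $W=2^{O(p)}$.

Finally, $N,d\le2^{O(p)}$, and each bit of the instance can be computed in polynomial space by enumerating plays. The assumed algorithm therefore decides the language in polynomial space. ∎

### D. Proofs of Theorem 4 and Corollary 1

**Gaussian vectors.** Write $H=X^\top X$, where the rows of $X$ are $\sqrt\lambda\,e_j^\top$, $\sqrt{y_t/N}\,a_t^\top$ and $\sqrt{cy_t/N}\,b_t^\top$. For a standard Gaussian vector $g$, let
$$
u_0=H^{-1}X^\top g,\qquad w=\exp\!\big(\tfrac q2H^{-1}D\big)u_0 .
$$
Then $u_0\sim\mathcal N(0,H^{-1})$ and $w\sim\mathcal N(0,M)$.

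Draw $k$ fresh independent copies $w_1,\dots,w_k$ in each update. We apply the chi-square tail bound conditionally on the past, followed by a union bound. With probability at least $1-\delta/3$,
$$
\frac1k\sum_j(v^\top w_j)^2\in\Big[\big(1-\tfrac\theta4\big)|v|_M^2,\ \big(1+\tfrac\theta4\big)|v|_M^2\Big]
$$
for all $2N$ vectors $v$ and all $S$ updates.

Suppose we compute $\tilde w_j$ with $|\tilde w_j-w_j|_H\le\theta e^{-q/2}/8$. Since $H^{-1}\preceq e^qM$, we have $|v^\top(\tilde w_j-w_j)|\le(\theta/8)|v|_M$. The triangle inequality in $\mathbb R^k$ shows that $M_s=\frac1k\sum_j\tilde w_j\tilde w_j^\top$ satisfies (2).

**Approximation.** Suppose a solver has relative error $\xi$ in the $H$-norm. Let $\tilde u_0$ be its solution for the right side $X^\top g$, and let $\tilde u_m$ be its solution for the right side $D\tilde u_{m-1}$. By (4), the map $H^{-1}D$ does not increase the $H$-norm. Induction gives
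$$
|\tilde u_m-(H^{-1}D)^mu_0|_H\le\big((1+\xi)^{m+1}-1\big)|u_0|_H .
$$
For $\tilde w=\sum_{m\le\nu}(q/2)^m\tilde u_m/m!$, it follows that
$$
|\tilde w-w|_H\le\Big[e^{q/2}\big((1+\xi)^{\nu+1}-1\big)+2^{-\nu}e^q\Big]|u_0|_H .
$$
The variable $|u_0|_H^2$ is chi-square with $d$ degrees of freedom. With probability at least $1-\delta/3$, it is $O(d+\log(kS/\delta))$ for all samples. So it suffices to take $\nu$ and $\log(1/\xi)$ of order $\tilde O(1/\gamma)$. One update then makes $k(\nu+1)=\tilde O(\gamma^{-3})$ solver calls.

**Cost.** A sparse subspace embedding [5] is a random matrix $\Pi$ with $\tilde O(d)$ rows and $\tilde O(1)$ nonzero entries per column. With probability at least $1-\delta/(3S)$, the matrix $P=(\Pi X)^\top(\Pi X)$ satisfies $\frac12H\preceq P\preceq\frac32H$.

Forming $P^{-1}$ takes time $\tilde O(z+d^\omega)$. For a right side $h$, the iteration $u\leftarrow u+\frac12P^{-1}(h-Hu)$ contracts the error in the $H$-norm by a factor $2/3$. Each step costs $O(z+d^2)$, so each solver call costs $\tilde O((z+d^2)/\gamma)$. Products with $D$ cost $O(z)$, and forming $V_s$ costs $O(kz)$. This proves the general bound.

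If the points are standard basis vectors, then $H$ is $\lambda I$ plus a graph Laplacian with at most $2N$ edges. Such systems can be solved to relative error $\xi$ in the $H$-norm in expected time $\tilde O((N+n)\log(1/\xi))$ [19]. This proves Theorem 4. ∎

**Generalization.** The output has the form $Z^\top Z$ with $Z\in\mathbb R^{k\times d}$. Whether it violates a triplet is decided by the sign of a quadratic polynomial in the $kd$ entries of $Z$. By Warren's theorem [22], any $m\ge kd$ such polynomials have at most $(O(m/kd))^{kd}$ sign patterns. As in [2], the class therefore has VC dimension $O(kd)$.

The expected uniform deviation between empirical and population error is thus $O(\sqrt{kd/N})$. Evaluating the empirical benchmark at the population minimizer gives $\mathbb E\,\mathcal H_*\le h_*$. Theorem 1(b), together with the failure probability $\delta$ of Theorem 4, proves Corollary 1. ∎
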